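\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\rm(\roman*)},leftmargin=10mm,nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gr}
\DeclareMathOperator{\prox}{Prox}
\newcommand{\Id}{\mathrm{Id}}

\title{The range of the PDHG displacement operator\\ via a quadratic penalty}
\author{Claude}
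\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The behaviour of the primal-dual hybrid gradient method (PDHG) on an
inconsistent convex problem is governed by the closure of the range of its
displacement operator. Jiang, Moursi and Vavasis expressed this set through
the domains of the two objective functions and of their conjugates. Their
proof, and the later one by B\`ui, rest on the theory of maximally monotone
operators. In this paper, we prove the full theorem by minimizing one convex
function with a quadratic penalty. The optimality condition produces a point
of the range, and comparing two function values shows that this point is
close to the target. Maximal monotonicity, Minty's theorem, $3^*$ monotonicity
and the Br\'ezis--Haraux lemma are not used.
\end{abstract}

\section{Introduction}

PDHG, due to Chambolle and Pock \cite{CP}, is a standard first-order method
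for large convex problems. Throughout,
\begin{equation}
\boxed{\text{$X$, $Y$ are real Hilbert spaces and $A\colon X\to Y$ is a
bounded linear operator,}}
\end{equation}
\begin{equation}
\boxed{\text{$f\colon X\to\RX$ and $g\colon Y\to\RX$ are proper, lower
semicontinuous and convex,}}
\end{equation}
and the step sizes satisfy
\begin{equation}\label{e:steps}
\boxed{\sigma>0,\qquad \tau>0,\qquad \sigma\tau\norm{A}^2<1.}
\end{equation}
We write $h^*$ for the Fenchel conjugate of $h$ and
$\prox_h=(\Id+\partial h)^{-1}$ for its proximal mapping. To minimize
$f+g\circ A$, PDHG iterates the map $T\colon(x,y)\mapsto(x^+,y^+)$ on
$X\times Y$ given by
\begin{equation}\label{e:T}
x^+=\prox_{\sigma f}(x-\sigma A^*y),\qquad
y^+=\prox_{\tau g^*}\bigl(y+\tau A(2x^+-x)\bigr).
\end{equation}

Even when $T$ has no fixed point, the displacements $z_k-Tz_k$ along an orbit
converge to an element of $\cran(\Id-T)$, the infimal displacement vector.
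Applegate et al.\ \cite{ADLL} used this vector to certify infeasibility of
linear programs. The main theorem of Jiang, Moursi and Vavasis
\cite[Theorem~3.5]{JMV} identifies the whole set:
\begin{equation}\label{e:main}
\cran(\Id-T)=M^{-1}\bigl(\overline{R}\times\overline{D}\bigr),
\end{equation}
where
\begin{equation}\label{e:MRD}
\boxed{M:=\begin{pmatrix}\frac1\sigma\Id&-A^*\\-A&\frac1\tau\Id\end{pmatrix},
\quad R:=\dom f^*+A^*(\dom g^*),\quad D:=\dom g-A(\dom f).}
\end{equation}

Routine algebra reduces \eqref{e:main} to finding $\cran K$, where $K$ is the
Kuhn--Tucker operator \eqref{e:K} below. The argument in \cite{JMV} has four
steps. First, $K$ is maximally monotone by a sum theorem, so Minty's theorem
solves a regularized inclusion. Second, $3^*$ monotonicity of $\partial f$ and
$\partial g$ gives an inequality that is uniform over the graph of $K$. Third,
this inequality bounds the growth of the regularized solutions. Fourth, the
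density of $\dom\partial h$ in $\dom h$ leads from operators back to functions.

The shortest earlier route known to us is that of B\`ui
\cite[Example~12(ii)]{Bui}, who derives the operator formula, together with
a statement on relative interiors, from a lemma of Br\'ezis and Haraux
\cite[Lemme~1]{BH}. On this route the fourth step can be skipped, as in
\cite[Remark~15(iv)]{Bui}. The first three remain: maximality of $K$ and the
uniform inequality are the hypotheses of the lemma, while the regularization
and the growth bound form its proof.

This paper contributes the following.
\begin{enumerate}
\item We replace all four steps by a single convex minimization (see
Theorem~\ref{t:K} below). The only existence result needed is that a
coercive lower semicontinuous convex function attains its infimum, which is
also what makes \eqref{e:T} well defined.
\item We deduce all six assertions of \cite[Theorem~3.5]{JMV} under the
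original hypotheses (see Theorem~\ref{t:main} below).
\item We show that the same penalty yields the formula for $3^*$ monotone
operators in \cite[Theorem~2.3]{JMV}, and that an unsquared version works in
arbitrary Banach spaces (see Propositions~\ref{p:op} and~\ref{p:Banach} below).
\end{enumerate}

\medskip
\noindent\textbf{Organization.}
Section~\ref{s:K} contains the penalty argument, and Section~\ref{s:T}
transfers its conclusion to $T$. These two sections form the complete proof of
the main theorem. Section~\ref{s:ext} states the two extensions, which are
proved in Appendix~\ref{a:ext}.

\section{On the range of the Kuhn--Tucker operator}\label{s:K}

Define
\begin{equation}\label{e:K}
\boxed{K\colon X\times Y\rightrightarrows X\times Y\colon
(x,y)\mapsto\bigl(\partial f(x)+A^*y\bigr)\times\bigl(\partial g^*(y)-Ax\bigr).}
\end{equation}
In the notation of \cite{JMV}, $K=\partial F+S$, where $F(x,y)=f(x)+g^*(y)$ and
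$S(x,y)=(A^*y,-Ax)$. We need three basic properties of convex functions.

\begin{fact}\label{f:basic}
Let $h$ be a proper lower semicontinuous convex function on a real Hilbert
space.
\begin{enumerate}
\item\label{f:conj}
$v\in\partial h(x)$ if and only if $x\in\partial h^*(v)$. In that case
$x\in\dom h$ and $v\in\dom h^*$.
\item\label{f:min}
If the sublevel sets of $h$ are bounded, then $h$ has a minimizer.
\item\label{f:fermat}
If $\varphi$ is real-valued and differentiable and $x$ minimizes $h+\varphi$,
then $-\nabla\varphi(x)\in\partial h(x)$.
\end{enumerate}
\end{fact}

\begin{proof}
\ref{f:conj}: Both inclusions say that $h(x)+h^*(v)=\scal{x}{v}$
\cite[Theorem~16.29]{BC}.
\ref{f:min}: The sublevel sets are weakly compact; see
\cite[Proposition~11.15]{BC}.
\ref{f:fermat}: Given $z$ and $\lambda\in\left]0,1\right[$, put
$x_\lambda=x+\lambda(z-x)$. Convexity and minimality give
$\lambda(h(z)-h(x))\ge h(x_\lambda)-h(x)\ge\varphi(x)-\varphi(x_\lambda)$.
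Divide by $\lambda$ and let $\lambda\downarrow0$.
\end{proof}

\begin{theorem}\label{t:K}
We have $\ran K\subseteq R\times D\subseteq\cran K$. Hence
$\cran K=\overline{R}\times\overline{D}$.
\end{theorem}

\begin{proof}
A point of $\ran K$ has the form $(v+A^*y,u-Ax)$ with $v\in\partial f(x)$ and
$u\in\partial g^*(y)$. It lies in $R\times D$ by
Fact~\ref{f:basic}\ref{f:conj}.

Now let $(r,d)\in R\times D$, say
\begin{equation}\label{e:rd}
r=p+A^*q,\qquad d=b-Aa,
\end{equation}
with $a\in\dom f$, $b\in\dom g$, $p\in\dom f^*$ and $q\in\dom g^*$. Let
$\eps>0$ and define on $X\times Y$
\begin{align}
G(x,u)&:=f(x)-\scal{p}{x}+g(u)-\scal{q}{u},\label{e:G}\\
Q(x,u)&:=\frac{\eps}{2}\norm{x-a}^2+\frac{1}{2\eps}\norm{Ax+d-u}^2.\label{e:Q}
\end{align}
Both $G(a,b)$ and $\inf G=-f^*(p)-g^*(q)$ are finite. Thus
$\Delta:=G(a,b)-\inf G$ is a real number independent of $\eps$.

The function $G+Q$ is proper, lower semicontinuous and convex. Its sublevel
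sets are bounded, because $G$ is bounded below and a bound on $Q$ bounds first
$x$ and then $u$. By Fact~\ref{f:basic}\ref{f:min} it has a minimizer $(x,u)$.
Put
\begin{equation}\label{e:sty}
s:=\eps(x-a),\qquad t:=Ax+d-u,\qquad y:=q+t/\eps.
\end{equation}
Fact~\ref{f:basic}\ref{f:fermat}, applied in each variable separately, gives
\begin{equation}\label{e:opt}
r-s-A^*y=p-s-A^*t/\eps\in\partial f(x)
\qquad\text{and}\qquad y\in\partial g(u).
\end{equation}
The second inclusion means $u\in\partial g^*(y)$, and $u-Ax=d-t$. Therefore
\[
(r,d)-(s,t)\in K(x,y).
\]
Since $Q(a,b)=0$, minimality also gives $G(x,u)+Q(x,u)\le G(a,b)$, so that
\begin{equation}\label{e:est}
\norm{s}^2+\norm{t}^2=2\eps\,Q(x,u)\le2\eps\Delta.
\end{equation}
As $\eps>0$ is arbitrary, $(r,d)\in\cran K$.
\end{proof}

\begin{remark}
The devices in this proof are classical. Our contribution is the observation
that they suffice for the range formula.
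\begin{enumerate}
\item Up to a constant, $G+Q$ is the function minimized in one step of
Rockafellar's proximal method of multipliers \cite{Roc}, started at $(a,q)$,
for the problem of minimizing $f(x)-\scal{r}{x}+g(u)$ subject to $u=Ax+d$.
Accordingly, $z=(x,y)$ satisfies $(r,d)\in Kz+\eps(z-(a,q))$, a regularized
inclusion of the kind used in \cite{BH,JMV}. The gain comes from working with
$(x,u)$ rather than $(x,y)$. The skew coupling $S$ is then replaced by the
gradient of $Q$, and minimality supplies both the solution and the estimate.
\item Obtaining multipliers from a quadratic penalty is an old idea; see, e.g.,
McShane \cite{McS}. For approximate multipliers without a constraint
qualification, see Thibault \cite{Thi}.
\item The number $\Delta$ is the sum of the Fenchel--Young gaps of $f$ at
$(a,p)$ and of $g$ at $(b,q)$. Bounding a displacement by such a gap goes back
to Br{\o}ndsted and Rockafellar \cite{BR}. Proximal versions appear in Carlier
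\cite[Lemma~1.1]{Car} and in Combettes and Mayrand \cite[Theorem~4.2]{CM}.
In \eqref{e:est} the gap need not be small. The reciprocal weights in
\eqref{e:Q} make its finiteness enough.
\end{enumerate}
\end{remark}

\section{The PDHG operator and the range of its displacement map}\label{s:T}

The passage from $K$ to $T$ uses the well-known proximal point form of PDHG;
see \cite{HY} and \cite[Section~3]{JMV}. We verify what is needed directly.

\begin{lemma}\label{l:M}
The operators $M$, $K$ and $T$ have the following properties.
\begin{enumerate}
\item\label{l:M:iso}
$M$ has a bounded inverse, and $\norm{z}_M:=\sqrt{\scal{z}{Mz}}$ is an
equivalent Hilbert norm on $X\times Y$.
\item\label{l:M:T}
For all $z,z^+\in X\times Y$, we have $z^+=Tz\Leftrightarrow M(z-z^+)\in Kz^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:M:iso}: By \eqref{e:steps}, $\theta:=\sqrt{\sigma\tau}\norm{A}<1$. For
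$z=(x,y)$ we have
$2\scal{Ax}{y}\le\theta(\norm{x}^2/\sigma+\norm{y}^2/\tau)$, so
\[
\scal{z}{Mz}\ge(1-\theta)\bigl(\norm{x}^2/\sigma+\norm{y}^2/\tau\bigr).
\]
Since $M$ is bounded and self-adjoint, both claims follow.

\ref{l:M:T}: The equations \eqref{e:T} are equivalent to
\[
\tfrac1\sigma(x-x^+)-A^*y\in\partial f(x^+),\qquad
\tfrac1\tau(y-y^+)+A(2x^+-x)\in\partial g^*(y^+).
\]
Add $A^*y^+$ to both sides of the first inclusion and $-Ax^+$ to both sides of
the second.
\end{proof}

We can now prove the main theorem. By Lemma~\ref{l:M}\ref{l:M:iso}, closures
may be taken in either norm.

\begin{theorem}[{Jiang--Moursi--Vavasis \cite[Theorem~3.5]{JMV}}]\label{t:main}
The PDHG operator satisfies:
\begin{enumerate}
\item\label{m1} $T=(M+K)^{-1}M=(\Id+M^{-1}K)^{-1}$.
\item\label{m2} $T$ is firmly nonexpansive with respect to $\norm{\cdot}_M$.
\item\label{m3} $\Id-T=(\Id+K^{-1}M)^{-1}$.
\item\label{m4} $\ran(\Id-T)=M^{-1}(\ran K)$.
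\item\label{m5} $\cran(\Id-T)=M^{-1}(\cran K)$.
\item\label{m6} $\cran(\Id-T)=M^{-1}\Bigl(\overline{\dom f^*+A^*(\dom g^*)}
\times\overline{\dom g-A(\dom f)}\Bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{m1}: By Lemma~\ref{l:M},
$z^+=Tz\Leftrightarrow Mz\in(M+K)z^+\Leftrightarrow z\in(\Id+M^{-1}K)z^+$.

\ref{m2}: The operator $K$ is monotone, because subdifferentials are monotone
and $S$ is linear with $\scal{z}{Sz}=0$. Given $z,z'$, put $e=Tz-Tz'$ and
$e'=(\Id-T)z-(\Id-T)z'$. Lemma~\ref{l:M}\ref{l:M:T} gives $\scal{e}{Me'}\ge0$.
Hence $\norm{e}_M^2+\norm{e'}_M^2\le\norm{e+e'}_M^2=\norm{z-z'}_M^2$.

\ref{m3}\&\ref{m4}: Lemma~\ref{l:M}\ref{l:M:T} with $z^+=z-w$ gives
\[
w=(\Id-T)z\;\Leftrightarrow\;Mw\in K(z-w)\;\Leftrightarrow\;z\in w+K^{-1}Mw.
\]
This is \ref{m3}. For a given $w$, such a $z$ exists exactly when
$Mw\in\ran K$, which is \ref{m4}.

\ref{m5}: Take closures in \ref{m4}, using that $M^{-1}$ is a homeomorphism.

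\ref{m6}: Substitute the formula of Theorem~\ref{t:K} into \ref{m5}.
\end{proof}

\section{Extension to monotone operators and to Banach spaces}\label{s:ext}

The results of this section are not needed for Theorem~\ref{t:main}. In each,
another existence principle takes the place of
Fact~\ref{f:basic}\ref{f:min}.

A monotone operator $B$ is \emph{$3^*$ monotone} if
$\sup_{(x,v)\in\gra B}\scal{x-a}{p-v}<+\infty$ whenever $a\in\dom B$ and
$p\in\ran B$. For such operators there may be no function to minimize, so the
next proof does use Minty's theorem. It still needs no theorem on the
maximality of a sum.

\begin{proposition}[{\cite[Theorem~2.3]{JMV}}]\label{p:op}
Let $B_1\colon X\rightrightarrows X$ and $B_2\colon Y\rightrightarrows Y$ be
maximally monotone and $3^*$ monotone, and put
$K_B(x,y):=(B_1x+A^*y)\times(B_2^{-1}y-Ax)$. Then
\[
\cran K_B=\overline{\ran B_1+A^*(\ran B_2)}\times
\overline{\dom B_2-A(\dom B_1)}.
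\]
\end{proposition}

The Br\'ezis--Haraux route extends to reflexive spaces
\cite[Remark~9(iv)]{Bui}. For functions, the penalty route does not need
reflexivity.

\begin{proposition}\label{p:Banach}
Allow $X$ and $Y$ to be arbitrary real Banach spaces, and define
$K\colon X\times Y^*\rightrightarrows X^*\times Y$ by
$K(x,y):=(\partial f(x)+A^*y)\times((\partial g)^{-1}(y)-Ax)$. Then
$\cran K=\overline{R}\times\overline{D}$, with closures taken in norm.
\end{proposition}

Both proofs are given in Appendix~\ref{a:ext}.

\section{Conclusion}

A point $(r,d)$ of $R\times D$ determines a convex function $G$ that is
bounded below and finite somewhere on the affine set $u=Ax+d$. Penalizing this
constraint produces a point of $\ran K$ within distance $\sqrt{2\eps\Delta}$ of
$(r,d)$. The formula for $\cran(\Id-T)$ then follows by applying $M^{-1}$. No
constraint qualification or strong duality enters the argument.

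\appendix
\section{Proofs of the two extensions}\label{a:ext}

In both propositions the inclusion ``$\subseteq$'' is immediate from the
definitions, so we prove ``$\supseteq$''. The linear map
$(\xi,\eta)\mapsto(\xi,A\xi-\eta)$ is bounded and is its own inverse. Hence
the two norms introduced below are equivalent to the usual norm on $X\times Y$.

\begin{proof}[Proof of Proposition~\ref{p:op}]
Let $a\in\dom B_1$, $b\in\dom B_2$, $p\in\ran B_1$, $q\in\ran B_2$ and
$\eps>0$. Define $(r,d)$ by \eqref{e:rd} and $Q$ by \eqref{e:Q}, and put
$w_0=(a,b)$. The product $C(x,u):=B_1x\times B_2u$ is maximally monotone
\cite[Proposition~20.23]{BC}. By $3^*$ monotonicity of its factors,
\[
\Delta:=\sup_{(w,w^*)\in\gra C}\scal{w-w_0}{(p,q)-w^*}<+\infty.
\]
We have $Q(w)=\frac12\scal{w-w_0}{N(w-w_0)}$, where $N$ is the bounded
self-adjoint operator with
\[
\scal{(\xi,\eta)}{N(\xi,\eta)}=\eps\norm{\xi}^2+\norm{A\xi-\eta}^2/\eps.
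\]
This form is the square of an equivalent Hilbert norm, so $N$ is invertible.
An operator $C'$ is monotone exactly when $N^{-1}C'$ is monotone for the inner
product $\scal{\cdot}{N\cdot}$. Thus $N^{-1}C$ is maximally monotone for that
inner product.

Minty's theorem \cite[Theorem~21.1]{BC} states that $\Id+B$ is surjective for
every maximally monotone $B$ on a Hilbert space. It provides $w=(x,u)$ with
$w_0+N^{-1}(p,q)\in w+N^{-1}Cw$, that is,
\[
w^*:=(p,q)-\nabla Q(w)\in Cw.
\]
With $s,t,y$ as in \eqref{e:sty}, we have
$\nabla Q(w)=(s+A^*t/\eps,-t/\eps)$, so $w^*=(r-s-A^*y,y)$. Hence
$(r,d)-(s,t)\in K_B(x,y)$. Finally,
\[
\norm{s}^2+\norm{t}^2=2\eps\,Q(w)=\eps\scal{w-w_0}{(p,q)-w^*}\le\eps\Delta.
\]
Letting $\eps\downarrow0$ shows that $(r,d)\in\cran K_B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:Banach}]
We use the Br{\o}ndsted--Rockafellar lemma \cite{BR} in the following form. If
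$G$ is proper, lower semicontinuous and convex on a Banach space with norm
$\nu$, and $G(w_0)\le\inf G+\Delta$ for a real $\Delta>0$, then there are $w$
and $w^*\in\partial G(w)$ such that $\nu(w-w_0)\le\Delta$ and $w^*$ has dual
norm at most $1$.

Take $(r,d)\in R\times D$ and $G$ as in \eqref{e:rd} and \eqref{e:G}, and put
$w_0=(a,b)$. Fix a real $\Delta>G(w_0)-\inf G$. For $\eps>0$, apply the lemma
with
\[
\nu(\xi,\eta):=\eps\norm{\xi}+\norm{A\xi-\eta}/\eps.
\]
Write $w=(x,u)$ and $w^*=(v-p,y-q)$. Then $v\in\partial f(x)$ and
$y\in\partial g(u)$, so $(v+A^*y,u-Ax)\in\ran K$. Evaluating $w^*$ at
$(\xi,A\xi)$, whose $\nu$-norm is $\eps\norm{\xi}$, gives
$\norm{v+A^*y-r}\le\eps$. The bound $\nu(w-w_0)\le\Delta$ gives
$\norm{u-Ax-d}\le\eps\Delta$. Letting $\eps\downarrow0$ shows that
$(r,d)\in\cran K$.
\end{proof}

\end{document}
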